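# Training of ReLUs from Dynamical Isometry: Infinite Depth at Fixed Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrored orthogonal weights give fully-connected ReLU networks perfect dynamical isometry at every depth. This guarantee concerns the initial network, which is linear, and expires when the first gradient step unties the weights. We determine what happens afterwards. At fixed width, with learning rates inversely proportional to depth, we prove that online stochastic gradient descent has an infinite-depth limit with feature learning, although the network has no skip connections. The forward pass becomes an ordinary differential equation with an explicit kernel. The backward pass becomes a jump process: at a Poisson set of depths, one component of the gradient is erased or doubled. This gives the limit law of the input-output Jacobian at every training step. Perfect isometry is lost after one step, but backpropagation remains unbiased for the limiting equation. We deduce learning guarantees in which neither the width nor the number of steps grows with depth.

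## 1 Introduction

Whether a deep network can be trained depends on how signals and gradients pass through it. Variance-preserving initializations control their average size [12]. Dynamical isometry asks for more, namely that all singular values of the input-output Jacobian be close to one [18]. Rectified linear units (ReLUs) do not achieve this with independent Gaussian or orthogonal weights [16]. At fixed width, a sufficiently deep Gaussian ReLU network is even constant with high probability [15].

Burkholz and Dubatovka [4] analyzed Gaussian ensembles at finite width and advocated a remedy that builds on [20, 1]. Neurons are initialized in mirrored pairs, which carry the positive and the negative part of a signal. With orthogonal blocks, the initial network is an exact isometry. All weights are then trained independently, and in the experiments of [4] the learning rate is inversely proportional to the depth $L$. The theory, however, covers only the initial linear map. It does not say whether the benefit survives while the network learns something nonlinear.

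Results on training at large depth mostly concern other models. For linear networks, orthogonal initialization gives convergence at a width independent of depth [13]. Residual networks have feature-learning depth limits [22, 3]. Closest to our work, Chizat [8] proved that residual networks with smooth blocks converge during training to a neural ordinary differential equation (ODE) [7] even at fixed width, because averaging over layers replaces averaging over neurons. Both passes are deterministic in that limit. For narrow ReLU networks without skip connections, Lee et al. [14] obtained a trainability guarantee from a hand-designed initialization. They multiply the inputs by a factor that grows faster than $L^2$, and their limit is a fixed kernel method.

In this article, we derive the infinite-depth limit of training from the orthogonal initialization of [4], at fixed width and with no rescaling of inputs or outputs. Training separates the kinks of two mirrored neurons by a distance of order $1/L$. An input that falls between them activates both neurons or neither. Over $L$ layers this happens a bounded number of times. Each occurrence is negligible for the signal, but changes the gradient by order one. We prove that these occurrences form a Poisson process and compute its intensity.

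The limit is therefore of a different kind from those above. The forward pass solves an ODE, but the gradients that train it stay random. They are correct on average, and we use this to prove that arbitrarily deep networks learn.

## 2 Signal and gradient propagation during training

### 2.1 Background and notation

Let $\phi(h)=\max\{h,0\}$, applied componentwise, and let $D(h)=\operatorname{diag}(\mathbb 1\{h_i>0\})$ be the matrix of *gates*. The width is $N=2m$ with $m\ge3$, and biases are zero. An input $x$ on the unit sphere $S^{m-1}$ propagates as
$$x^{(0)}=\phi(W^{(0)}x),\qquad h^{(l)}=W^{(l)}x^{(l-1)},\qquad x^{(l)}=\phi(h^{(l)}),\qquad l=1,\dots,L.$$
With independent Haar-distributed matrices $O_l\in O(m)$, the initialization is
$$W^{(0)}=\begin{bmatrix}O_0\\-O_0\end{bmatrix},\qquad W^{(l)}_{\rm init}=\begin{bmatrix}O_l&-O_l\\-O_l&O_l\end{bmatrix}.\tag{1}$$

The *frames* $Q_l=O_l\cdots O_0$ are again independent and Haar distributed. For a frame $Q$ with rows $q_j$, write $A=\begin{bmatrix}Q\\-Q\end{bmatrix}$, and define $A_l$ and $A'$ from $Q_l$ and $Q'$ in the same way. Then $W^{(l)}_{\rm init}=A_lA_{l-1}^T$. The *decoded signal* is $z^{(l)}=A_l^Tx^{(l)}$. Initially it equals $x$ in every layer.

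The loss is a function of $z^{(L)}$. This covers an independent mirrored readout $[C,-C]$ with rotation-invariant $C$. Its output is $Pz^{(L)}$, where $P=CQ_L$ is independent of the frames and can be conditioned on.

**Assumption.** The samples $(x_t,y_t)$, $t\ge0$, are i.i.d., and $x_t$ has a density on $S^{m-1}$. The loss $\ell_t(z)=\ell(z;x_t,y_t)$ has a locally Lipschitz gradient in $z$.

Lower-dimensional data and finite training sets satisfy this after arbitrarily small fresh noise is added and the inputs are normalized.

We keep $W^{(0)}$ and the readout fixed and train all $N^2$ weights of every other layer:
$$W^{(l)}_t=W^{(l)}_{\rm init}+\frac1L U^{(l)}_t,\qquad U^{(l)}_t=-\sum_{\tau<t}\eta_{t\tau}\nabla_{W^{(l)}}\ell_\tau .\tag{2}$$
The gradient of $\ell_\tau$ is computed by backpropagation at the weights $W_\tau$. The numbers $\eta_{t\tau}\ge0$ are deterministic and independent of $L$. Stochastic gradient descent (SGD) with learning rate $\eta/L$ is the case $\eta_{t\tau}=\eta$. Other choices give minibatches, schedules and momentum.

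Neurons $j$ and $j+m$ of a layer form a pair. At step $t$, the pair is a *defect* of sign $\omega=+1$ if $x_t$ activates both neurons, and of sign $\omega=-1$ if it activates neither. The point process $\Pi^L_t$ has one point $(l/L,Q_l,j,\omega)$ for each defect. Let $\Phi^L_t(l/L,x)$ be the decoded signal of $x$ in layer $l$ at step $t$, interpolated linearly in depth. Let $J^L_t=\partial z^{(L)}/\partial x$ be the Jacobian at $x_t$, as computed by backpropagation.

We have three goals: to find the joint limit of these objects, to see what remains of dynamical isometry, and to show that the limit learns. All proofs are in the supplementary material.

### 2.2 The infinite-depth limit

For nonzero $z,w$ at angle $\theta$, put $\hat z=z/|z|$ and let $b_\pm$ be the unit vectors along $\hat z\pm\hat w$. Define
$$\begin{aligned}M(z,w)&=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}{\pi}\big(b_+b_+^T-b_-b_-^T\big),\\ \kappa(z,w)&=\frac{|z||w|}{\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big),\qquad K=\kappa M.\end{aligned}\tag{3}$$
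The second term of $M$ is zero when $\sin\theta=0$. The factor $\kappa$ is the arc-cosine kernel of [11].

Let $\rho_m=\Gamma(\frac m2)/(\sqrt\pi\,\Gamma(\frac{m-1}2))$, the density at zero of a coordinate of a uniform unit vector. Let $\sigma^j_z$ be $\rho_m/|z|$ times Haar measure conditioned on $q_j\perp z$.

We construct the limit recursively. Suppose that forward paths $z_\tau(s)$ and backward paths $p_\tau(s)$, $s\in[0,1]$, are known for $\tau<t$.

*Forward pass.* Solve
$$\partial_s\Phi_t=v_t(s,\Phi_t),\quad \Phi_t(0,x)=x,\qquad v_t(s,z)=-\sum_{\tau<t}\eta_{t\tau}K(z,z_\tau(s))\,p_\tau(s),\tag{4}$$
and set $z_t(s)=\Phi_t(s,x_t)$.

*Defects.* Put
$$c_t(s,q,Q')=-\sum_{\tau<t}\eta_{t\tau}\operatorname{sgn}(q\cdot z_\tau(s))\,(q\cdot p_\tau(s))\,\big\langle\phi(A'z_\tau(s)),\phi(A'z_t(s))\big\rangle .\tag{5}$$
Given the data and the earlier defects, let $\Pi_t$ be a Poisson process with intensity $ds\,\nu_t(s;\cdot)$, where
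$$\nu_t(s;dQ,j,\omega)=\mathbb E_{Q'}\big[(\omega\,c_t(s,q_j,Q'))_+\big]\,\sigma^j_{z_t(s)}(dQ)\tag{6}$$
and $Q'$ is Haar distributed.

*Backward pass.* With $M_\tau=M(z_t(s),z_\tau(s))$, put $B_t(s)=-\sum_{\tau<t}\eta_{t\tau}M_\tau p_\tau(s)z_\tau(s)^TM_\tau$. Starting from $Y_t(1)=I$, solve
$$\begin{aligned}-\partial_sY_t&=B_t^TY_t&&\text{between points of }\Pi_t,\\ Y_t(s-)&=(I+\omega q_jq_j^T)\,Y_t(s+)&&\text{at }(s,Q,j,\omega)\in\Pi_t.\end{aligned}\tag{7}$$
Set $p_t(s)=Y_t(s)\nabla\ell_t(z_t(1))$ and $J_t=Y_t(0)^T$.

**Theorem 1.** *Fix the width and a number of steps $T$. As $L\to\infty$,*
$$(\Phi^L_t,\Pi^L_t,J^L_t)_{t\le T}\ \Longrightarrow\ (\Phi_t,\Pi_t,J_t)_{t\le T}$$
*in distribution. Signals carry the uniform topology on $[0,1]\times S^{m-1}$, and point processes carry the weak topology. The convergence also holds conditionally on almost every data sequence.*

Each weight moves by $O(1/L)$, but hidden signals move by order one, and the kernel in (4) is evaluated on the moving signals. The limit thus learns features.

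The main difficulty is that defects are sensitive to every layer. Redrawing one frame shifts the signals by order $1/L$, which is the width of the gaps between kinks. This can change the defects, and hence all later steps, by order one. We instead rotate one frame by a small angle that does not shrink with $L$. The other gates then stay fixed, while the rotated layer is randomized on a scale much larger than its gaps.

### 2.3 What remains of dynamical isometry

Let $\mathcal F_t$ be generated by the samples up to step $t$ and by $(\Pi_\tau)_{\tau<t}$. We measure the amount of training by
$$\Lambda_t(s)=\sum_{\tau<t}\eta_{t\tau}|z_\tau(s)||p_\tau(s)|,\qquad \bar\Lambda_t=\int_0^1\Lambda_t(s)\,ds.$$

**Proposition 2.** *Almost surely:*

*(i) $\mathbb E[Y_t(s)\mid\mathcal F_t]^T$ is the derivative at $z_t(s)$ of the flow of (4) from depth $s$ to depth $1$. In particular, $\mathbb E[J_t\mid\mathcal F_t]=\partial_x\Phi_t(1,x_t)$.*

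*(ii) With an absolute constant $C$, every $\mathcal F_t$-measurable unit vector $e$ satisfies*
$$\mathbb E\big[\,|Y_t(s)e-e|^2\mid\mathcal F_t\big]\le3\big(\exp(C\bar\Lambda_t)-1\big).$$

So backpropagation is an unbiased estimator of the adjoint of the ODE, and it obeys a mean-square isometry bound with no dependence on width. Control of all singular values, however, is lost at once.

**Corollary 3.** *Let $\eta_{10}=\eta>0$ and $g=\nabla\ell_0(x_0)$. Given the data, the limiting number of defects after one update is Poisson with mean*
$$\frac{\eta N}{2\pi}\int_0^1\kappa(x_0,\hat z_1(s))\,\big|g-(g\cdot\hat z_1(s))\hat z_1(s)\big|\,ds .$$
*If $x_0,x_1,g$ are linearly independent, both signs occur with positive probability. In particular, $J_1$ is then singular with positive probability.*

The networks converge uniformly to the bi-Lipschitz map $\Phi_1(1,\cdot)$, yet their Jacobians do not converge to its Jacobian. Drift away from isometry during training has been linked to loss of plasticity [17]. For this initialization, (7) gives its exact limit law.

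## 3 Trainability at fixed width

Let the labels satisfy $|y|\le1$, and let $P$ have orthonormal rows. As in [10], we subtract the initial output and allow an output scale $\alpha>0$ that does not depend on $L$:
$$f^L_t(x)=\alpha P\big(\Phi^L_t(1,x)-x\big),\qquad \ell_t(z)=\tfrac12\big|P(z-x_t)-y_t/\alpha\big|^2 .$$
Equivalently, the unmodified network $Pz^{(L)}$ is trained on the labels $Px+y/\alpha$. Every bounded regression problem has this form for some $\alpha$.

Let $f^*(x)=\mathbb E[y\mid x]$, and let $\mathcal E(f)=\mathbb E_x|f(x)-f^*(x)|^2$ be the excess population risk. Let $\mathcal H$ be the reproducing kernel Hilbert space of $PKP^T$ on the sphere. By Lemma 5 below, it is dense in $L^2$ of the input distribution.

**Theorem 4.** *Run SGD with learning rate $\eta/L$.*

*(i) For $0<\eta\le1/2$ and $T\ge1$,*
$$\lim_{L\to\infty}\mathbb E\min_{t<T}\mathcal E(f^L_t)\le\inf_{g\in\mathcal H}\Big\{\mathcal E(g)+\frac{\|g\|_{\mathcal H}^2}{\eta T}\Big\}+2\eta+r_T(\alpha).$$
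*Here $r_T(\alpha)\to0$ as $\alpha\to\infty$, and $r_T$ depends on neither the width nor the data distribution.*

*(ii) For every $\alpha,R,\varepsilon>0$ there is $\Theta<\infty$ such that, with $T=\lceil\Theta/\eta\rceil$,*
$$\lim_{\eta\to0}\limsup_{L\to\infty}\mathbb P\Big(\min_{t\le T}\mathcal E(f^L_t)>\varepsilon\ \text{ and }\ \max_{t\le T,\,l}\|U^{(l)}_t\|\le R\Big)=0 .$$

By (i), for every target and accuracy, one choice of $\eta,T,\alpha$ works at all sufficiently large depths, and the width never has to grow. This part uses the lazy-training mechanism of [10]. By homogeneity, $\alpha$ plays the role of the input norm, so inputs with coordinates of unit size already provide $\alpha=\sqrt m$.

Part (ii) holds at every scale, including those with strong feature learning. It shows that SGD cannot stall above the Bayes risk while the rescaled displacements $U^{(l)}_t$ stay bounded. Conditional guarantees of this kind are known for wide shallow networks [9] and for ODEs with kernel vector fields [2]. The latter assume twice differentiable fields, which excludes ReLUs.

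## 4 Discussion

We have followed mirrored orthogonal ReLU networks through training. Their initial isometry makes them behave like residual networks in the forward pass. In the backward pass, the kinks leave finitely many random rank-one defects. These destroy perfect dynamical isometry, but they do not accumulate with depth and do not bias the gradient. This proves a form of the depth-independent trainability that motivated [4].

The results have limits. We take the depth to infinity at a fixed number of steps and obtain no rate. We use fresh samples and do not train biases or the outer layers. Theorem 4(ii) does not exclude that the rescaled displacements diverge, so unconditional convergence at every output scale remains open.

# Supplementary material

## A The kernel and the limit process

**Lemma 5.** *For a Haar frame,*
$$M(z,w)=\mathbb E[A^TD(Az)D(Aw)A],\qquad\kappa(z,w)=\mathbb E\langle\phi(Az),\phi(Aw)\rangle,\qquad\nabla_z\kappa=Mw.\tag{8}$$
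*Moreover, $\|K(z,w)\|\le|z||w|$ and $K(z,z)=|z|^2I$. The map $z\mapsto K(z,w)p$ is smooth off the line $\mathbb Rw$ and is $C|w||p|$-Lipschitz for an absolute constant $C$. Finally, $\iint\lambda(dz)^TK(z,w)\lambda(dw)>0$ for every nonzero finite $\mathbb R^m$-valued measure $\lambda$ on the sphere.*

*Proof.* The first expectation equals $2\,\mathbb E[gg^T\mathbb 1\{g\cdot z>0,\ g\cdot w>0\}]$ for a standard Gaussian vector $g$. In the plane of $z$ and $w$, the event is a wedge of angle $\pi-\theta$ centered at $b_+$. Polar integration gives the eigenvalues $(\pi-\theta\pm\sin\theta)/\pi$ along $b_\pm$, and $1-\theta/\pi$ on the orthogonal complement. The second expectation is $z^TMw=\kappa$, and differentiating it gives the third identity. Since $A^TD(Az)A=I$ almost surely, $0\preceq M\preceq I$.

The derivatives of $\theta$ and $b_\pm$ in $z$ have norms at most $1/|z|$ and $1/(|z||\hat z\pm\hat w|)$. As $|\hat z\pm\hat w|\ge\sin\theta$, directional derivatives of $M$ are $O(1/|z|)$. This gives the Lipschitz bound.

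By (8), the double integral equals $\mathbb E\|\int D(Az)A\,\lambda(dz)\,\phi(A'z)^T\|_F^2$ for independent frames. Suppose that it vanishes. For almost every $q$, the signed measure $\lambda_q=\mathbb 1\{q\cdot z>0\}\,q\cdot\lambda$ then satisfies $\int|q'\cdot z|\,\lambda_q(dz)=0$ for all $q'$. An even signed measure with this property is zero [19, Section 3.5]. So the even part of $\lambda_q$ vanishes. As $\lambda_q$ is carried by an open hemisphere, $\lambda_q=0$. Each point of the sphere lies in the hemispheres of $m$ linearly independent such $q$. Hence $\lambda=0$. ∎

Applying the last statement to $P^Tr$ times the input distribution shows that no nonzero $r\in L^2$ is orthogonal to $\mathcal H$. So $\mathcal H$ is dense.

By induction on $t$, the limit process is well defined. The field $v_t$ is Lipschitz and positively homogeneous in $z$. Thus $\Phi_t(s,\cdot)$ is a positively homogeneous bi-Lipschitz bijection of $\mathbb R^m$, the intensity (6) is bounded, and $\Pi_t$ has finitely many points, at distinct depths in $(0,1)$.

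Define
$$U_t(s,Q,Q')=-\sum_{\tau<t}\eta_{t\tau}D(Az_\tau(s))Ap_\tau(s)\,\phi(A'z_\tau(s))^T .$$
By (8),
$$v_t(s,z)=\mathbb E[A^TD(Az)U_t\,\phi(A'z)],\qquad B_t(s)=\mathbb E[A^TD(Az)U_tD(A'z)A']\big|_{z=z_t(s)}.\tag{9}$$
Also, $c_t(s,q_j,Q')$ is the sum of coordinates $j$ and $j+m$ of $U_t\phi(A'z_t(s))$.

**Lemma 6.** *Almost surely, for all $\tau<t$:*

*(G1) $z_t(s)$ and $z_\tau(s)$ are linearly independent for every $s$.*

*(G2) For every point $(s,Q,j,\omega)$ of $\Pi_\tau$, no coordinate of $Qz_t(s)$ vanishes.*

*Proof.* The input $x_t$ is independent of the past, which determines $\Phi_t$. The inputs violating (G1) lie in the locally Lipschitz surface $\{\Phi_t(s,\cdot)^{-1}(a z_\tau(s)):s\in[0,1],\,a\in\mathbb R\}$. This is Lebesgue null since $m\ge3$. Those violating (G2) lie in finitely many bi-Lipschitz images of hyperplanes. Both sets are cones, so they are also null on the sphere. ∎

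We will also use the following fact.

**(N)** If $z,w$ are linearly independent, then $\sigma^j_z$-almost every frame has no row orthogonal to $w$.

Indeed, $q_j$ is uniform on the unit sphere of $z^\perp$, which has dimension at least one. So it is almost surely neither orthogonal nor parallel to $w$. Given $q_j$, each other row is uniform on the unit sphere of $q_j^\perp$.

## B Finite networks and averaging over layers

In Sections B and C we fix a data sequence for which Lemma 6 holds almost surely. Almost every sequence qualifies, and the unconditional theorem follows by dominated convergence. Constants may depend on the data, $m$, $t$ and the $\eta_{t\tau}$, but never on $L$ or the layer. We drop the parentheses around layer indices and omit the step when it is clear.

Put $D^l=D(h^l)$ and $u^l=U^lx^{l-1}$. Then
$$E^l:=A_l^TD^lA_l=I+\sum_{\text{defects in layer }l}\omega\,q_{l,j}q_{l,j}^T$$
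has norm at most $2$, and $|D^lA_lz|^2=z^TE^lz$. The forward pass is
$$h^l=A_lz^{l-1}+\frac{u^l}L,\qquad x^l=D^lh^l,\qquad z^l=E^lz^{l-1}+\frac1LA_l^TD^lu^l.\tag{10}$$

Let $d^l$ be the backpropagated gradient at $h^l$. Put $p^{l-1}=A_l^Td^l$ and $w^l=(U^{l+1})^Td^{l+1}$, with $p^L=\nabla\ell(z^L)$, $d^{L+1}=0$ and $w^L=0$. Then
$$d^l=D^l\Big(A_lp^l+\frac{w^l}L\Big),\qquad p^{l-1}=E^lp^l+\frac1LA_l^TD^lw^l,\qquad U^l_t=-\sum_{\tau<t}\eta_{t\tau}d^l_\tau(x^{l-1}_\tau)^T.\tag{11}$$

Fix $t$ and an integer $R_0$. Let $\mathcal D$ be the event that the steps $\tau<t$ have at most $R_0$ defects in total.

**Lemma 7.** *There is $C_0=C_0(R_0)$ such that the following holds on $\mathcal D$ for large $L$. The norms of $d^l_\tau,p^l_\tau$ for $\tau<t$, and of $U^l_\tau$ for $\tau\le t$, are at most $C_0$. At each step $\tau\le t$ and for every unit input, so are $|x^l|,|u^l|,|z^l|$ and $1/|z^l|$, and*
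$$|z^l-z^{l-1}|+|x^l-\phi(A_lz^{l-1})|\le C_0/L.$$

*Proof.* Induct on the step, assuming that the $U^l$ are bounded. We have $A^T\phi(Az)=z$ and $|\phi(Az)|=|z|$. As $\phi$ is 1-Lipschitz, the displayed sum is at most $C|x^{l-1}|/L$. Induction on $l$ gives $|x^l|\le2|z^l|$ for large $L$, and hence $|z^l|/|z^{l-1}|=1+O(1/L)$.

By (11), $\max(|p^{l-1}|,|d^l|)$ exceeds $\max(|p^l|,|d^{l+1}|)$ by a factor of at most $1+C/L$ in a layer without defects, and $2+C/L$ otherwise. This bounds the backward pass and the next update. ∎

Let $\mu_L$ be the empirical measure of the triples $(l/L,Q_l,Q_{l-1})$, and let $\mu=\text{Lebesgue}\otimes\text{Haar}\otimes\text{Haar}$. Then $\mu_L\to\mu$ in probability, since averages of bounded functions have variance $O(1/L)$.

Consider a deterministic sequence of networks with $\mu_L\to\mu$. For uniformly bounded layer quantities, write $F^l\rightsquigarrow F$ if the following holds for $\mu$-almost every $(s,Q,Q')$: along every sequence of layers whose triples converge to $(s,Q,Q')$ as $L\to\infty$, the values $F^l$ converge to $F(s,Q,Q')$. The extended continuous mapping theorem then gives
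$$\frac1L\sum_{l\le bL}F^l\longrightarrow\int_{s\le b}F\,d\mu .\tag{12}$$
This is a deterministic statement, so $F^l$ may depend on all frames.

**Lemma 8.** *Suppose that $\mu_L\to\mu$ and that $\Pi^L_\tau\to\Pi_\tau$ for $\tau<t$, where each $\Pi_\tau$ has distinct depths in $(0,1)$. Suppose also, as holds almost surely, that no $Q_0x_\tau$ has a zero coordinate. Define the limit objects from these $\Pi_\tau$ by (4) and (7).*

*Then $\Phi^L_\tau\to\Phi_\tau$ uniformly and $U^l_\tau\rightsquigarrow U_\tau$ for $\tau\le t$, and $J^L_\tau\to J_\tau$ for $\tau<t$. Moreover, $u^l_{t,j}+u^l_{t,j+m}\rightsquigarrow c_t(s,q_j,Q')$.*

*Proof.* The numbers of defects converge, so Lemma 7 applies. Induct on $\tau$, assuming $U^l_\tau\rightsquigarrow U_\tau$.

Take any sequence of unit inputs converging to some $x$. The decoded paths are uniformly Lipschitz, so a subsequence converges to a nonvanishing path $z(s)$. Almost every $Qz(s)$ has no zero coordinate. Therefore
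$$L(z^l-z^{l-1})\rightsquigarrow A^TD(Az(s))\,U_\tau\,\phi(A'z(s)).$$
By (9) and (12), $z$ solves (4). Uniqueness gives uniform convergence of $\Phi^L_\tau$. For the training input, we also obtain $u^l\rightsquigarrow U_\tau\phi(A'z_\tau(s))$.

For $\tau<t$, run (11) from any convergent sequence of terminal vectors. Between defects, the increments of $p^l$ are $O(1/L)$. Along a subsequence, $p^l$ therefore converges to a piecewise Lipschitz path $p(s)$, locally uniformly away from the depths of $\Pi_\tau$. Then $d^l\rightsquigarrow D(Az_\tau)Ap$ and
$$A_{l-1}^TD^{l-1}w^{l-1}\rightsquigarrow A'^TD(A'z_\tau)U_\tau^TD(Az_\tau)Ap .$$
By (9) and (12), $-p'=B_\tau^Tp$ between defects. At a defect, $E^l\to I+\omega q_jq_j^T$. Thus $p(s)=Y_\tau(s)p(1)$, and the whole sequence converges.

The gradient at the input is $p^0+O(1/L)$, which gives $J^L_\tau\to J_\tau$. The last formula of (11) gives $U^l_{\tau+1}\rightsquigarrow U_{\tau+1}$. ∎

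Whenever the defect processes converge in distribution, Skorokhod's representation lets us assume that they and $\mu_L$ converge almost surely. Note that $\mu_L$ determines the frames. By Lemma 8, Theorem 1 therefore follows from the next statement for all $t$.

**($I_t$)** We have $(\Pi^L_\tau)_{\tau<t}\Rightarrow(\Pi_\tau)_{\tau<t}$, and
$$\lim_{R\to\infty}\limsup_L\mathbb P\big(|h^l_{\tau,i}|<1/(RL)\text{ for some }\tau<t,\ l,\ i\big)=0 .$$

## C Proof of Theorem 1

The statement $(I_0)$ is empty. We assume $(I_t)$ and prove $(I_{t+1})$. The argument uses exchangeable pairs (see [6]) and the idea of identifying a Poisson process through its compensator [21].

### C.1 Changing one frame

Relative to a layer $n$, call a pre-activation, gate or defect *earlier* if it belongs to a step $\tau<t$, or to step $t$ and a layer $l<n$. For $R\ge1$ and $0<\beta\le1$, define two events.

- $S_n(R)$, for $n\le L+1$: the event $\mathcal D$ holds, step $t$ has at most $R$ defects in layers $l<n$, and every earlier pre-activation has modulus at least $1/(RL)$.
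- $X_n(\beta)$: every pre-activation of layer $n$ at the steps $\tau<t$ has modulus at least $\beta$.

The events $S_n(R)$ decrease in $n$. On $\mathcal D$, the pre-activations of a pair sum to $O(1/L)$. So for large $L$, $X_n(\beta)$ excludes earlier defects in layer $n$.

**Lemma 9.** *There are $\delta_0,C>0$, depending on $R_0$ and $R$, with the following property for large $L$. Let the frame sequences $\mathbf Q,\tilde{\mathbf Q}$ differ only in layer $n\ge1$, with $\|Q_n-\tilde Q_n\|\le\delta\le\delta_0$. Suppose that $\mathbf Q\in S_n(R)$ has no earlier defect in layer $n$, and that either*

*(a) both sequences have the same gates in layer $n$ at all steps $\tau<t$, or*

*(b) $\mathbf Q\in X_n(\beta)$ and $\delta\le\delta_0\beta$.*

*Then all earlier gates agree, and*
$$|\tilde z^{n-1}_\tau-z^{n-1}_\tau|\le C\delta/L\quad(\tau\le t),\qquad|\tilde u^n_t-u^n_t|\le C\delta .$$
*In case (b), also $\tilde{\mathbf Q}\in S_n(2R)\cap X_n(\beta/2)$.*

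*Proof.* Run (10) and (11) with the frames $\tilde{\mathbf Q}$ but the gates of $\mathbf Q$, stopping at $u^n_t$. Write $\Delta$ for the difference between this frozen run and the run for $\mathbf Q$. The two runs use the same matrices $E^l$: the frames agree for $l\ne n$, and $E^n=I$ in both. At most $R_0+R$ of these matrices differ from $I$.

We show by induction on the step that the following differences are $O(\delta/L)$:

- $\Delta z^l$ and $\Delta p^l$, for all $l$;
- $\Delta h^l$, $\Delta x^l$ and $\Delta d^l$, for $l\ne n$;
- $\Delta U^l$, for $l\notin\{n,n+1\}$.

We also show that the differences in the excluded layers are $O(\delta)$.

Assume the bounds on $\Delta U$. Put $e_l=\max(|\Delta z^l|,|\Delta x^l|)$, so $e_0=0$. For $l\notin\{n,n+1\}$, (10) gives
$$e_l\le(k_l+C/L)e_{l-1}+C\delta/L^2,$$
where $k_l=1$ in layers without defects and $k_l=2$ otherwise. In layer $n$, since $E^n=I$,
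$$|\Delta z^n|\le C(e_{n-1}+\delta/L),\qquad|\Delta x^n|\le C(e_{n-1}+\delta).$$
The vector $x^n$ and the matrix $U^{n+1}$ enter the next layer only with a factor $1/L$. Hence $e_{n+1}\le C(e_{n-1}+\delta/L)$. Iterating proves the bounds on $z$ and $x$, and (10) gives those on $h$.

The loss gradient is locally Lipschitz, so $\Delta p^L=O(\delta/L)$. The recursion (11) has the same form as (10), with $(p^{l-1},d^l)$ in place of $(z^l,x^l)$ and exceptional layers $n$ and $n-1$. The same estimates give the backward bounds. The formula for $U$ closes the induction.

Choose $\delta_0$ so small that earlier pre-activations outside layer $n$ move by at most $1/(2RL)$, and that those in layer $n$ move by at most $\beta/2$ in case (b). These pre-activations keep their signs. In case (a), the gates of layer $n$ agree by assumption. Following the order of computation, we conclude that the frozen run is the true run for $\tilde{\mathbf Q}$. ∎

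### C.2 Different steps use different layers

Call layer $n$ *critical* if $|q_{n,j}\cdot z^{n-1}_t|\le(C_0+1)/L$ for some $j$. On $\mathcal D$, a layer is critical whenever, at step $t$, it has a defect or a pre-activation of modulus less than $1/L$.

**Lemma 10.** *For every $R$,*
$$\lim_{\beta\to0}\limsup_L\mathbb P\big(\text{some critical layer $n$ satisfies $S_n(R)$ but not $X_n(\beta)$}\big)=0 .$$

*Proof.* Apply $(I_t)$ and Lemmas 6 and 8. By (G2), with probability tending to one, no layer with a defect at a step $\tau<t$ is critical. By (G1), the lines through $z^l_t$ and $z^l_\tau$ form an angle of at least $\gamma$ for all $l$ and $\tau<t$, outside an event whose limiting upper probability tends to zero with $\gamma$. So fix $\gamma$, and consider only layers without earlier defects that satisfy this angle bound.

Fix $n$ and all frames except $Q_n$. Consider the values of $Q_n$ for which $S_n(R)$ and these two conditions hold. Split them into classes of diameter at most $\delta_0$ on which the gates of layer $n$ at the steps $\tau<t$ are constant. The number of classes is bounded independently of $L$, $n$ and $\beta$.

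Choose a representative of a class, and let $z^*_\tau$ be its signals in layer $n-1$. By Lemma 9(a), the signals of every member are within $C/L$ of these. For large $L$, a critical member that violates $X_n(\beta)$ therefore satisfies
$$|q_j\cdot z^*_t|\le C/L,\qquad|q_{j'}\cdot z^*_\tau|\le2\beta$$
for some $j,j'$ and $\tau<t$.

The first condition has Haar probability $O(1/L)$. The conditional law of the frame given $q_j\cdot z^*_t=a$ is weakly continuous in $(a,z^*_t)$ for small $a$. The pairs $(z^*_t,z^*_\tau)$ range over a compact set of linearly independent pairs. By (N) and compactness, the conditional probability of the second condition tends to zero uniformly as $L\to\infty$ and $\beta\to0$. Sum over the classes and the $L$ layers, and then let $\gamma\to0$. ∎

### C.3 Local resampling

Let $k(Q,\tilde Q)$ be proportional to $(\delta-\|Q-\tilde Q\|)_+$, normalized to have Haar integral one in each variable. Obtain $\tilde{\mathbf Q}$ from $\mathbf Q$ by redrawing frame $n$ with density $k(Q_n,\cdot)$. The pair $(\mathbf Q,\tilde{\mathbf Q})$ is exchangeable. For a function $\chi\ge0$ of the frames, write $\bar\chi=\mathbb E[\chi(\tilde{\mathbf Q})\mid\mathbf Q]$.

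Put $G_n=S_n(R)\cap X_n(\beta)$ and $G'_n=S_n(2R)\cap X_n(\beta/2)$. Take $\delta$ so small that Lemma 9(b) applies on both events. Let $\Psi\ge0$ be a function of the earlier defects. On $G_n$, resampling leaves these defects and their marks unchanged, so $(\Psi\mathbb 1_{G_n})(\mathbf Q)\le(\Psi\mathbb 1_{G'_n})(\tilde{\mathbf Q})$. Multiplying by $\chi(\tilde{\mathbf Q})$ or $\chi(\mathbf Q)$ and using exchangeability gives
$$\mathbb E[\Psi\mathbb 1_{G_n}\bar\chi]\le\mathbb E[\Psi\chi],\qquad\mathbb E[\Psi\mathbb 1_{G_n}\chi]\le\mathbb E[\Psi\mathbb 1_{G'_n}\bar\chi].\tag{13}$$

Fix a continuous function $f(s,Q,j,\omega)\ge0$. Let $F_n$ be its sum over the defects of step $t$ in layer $n$. We use (13) for
$$\chi_n=1-e^{-F_n},\qquad\chi'_n=\mathbb 1\{\min_i|h^n_{t,i}|<1/(RL)\}.$$
With $z=z^{n-1}_t$ and $u=u^n_t$, define
$$\begin{aligned}a^n&=\sum_j\int k(Q_n,\tilde Q)\,\sigma^j_z(d\tilde Q),\\ \lambda^n&=\sum_{j,\omega}\big(\omega(u_j+u_{j+m})\big)_+\int\big(1-e^{-f(n/L,\tilde Q,j,\omega)}\big)k(Q_n,\tilde Q)\,\sigma^j_z(d\tilde Q).\end{aligned}$$
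We claim that, uniformly on $G'_n$,
$$|L\bar\chi_n-\lambda^n|\le C\delta\,a^n+o(1),\qquad L\bar\chi'_n\le(4/R+C\delta)\,a^n+o(1).\tag{14}$$
Here $C=C(R_0,R)$, and $o(1)$ refers to $L\to\infty$ at fixed $\delta$.

Indeed, put $\xi_j=L\,\tilde q_j\cdot z$. By (10) and Lemma 9,
$$L\tilde h^n_{t,j}=\xi_j+u_j+O(\delta),\qquad L\tilde h^n_{t,j+m}=-\xi_j+u_{j+m}+O(\delta).$$
Exclude the values of $\xi_j$ within $O(\delta)$ of $-u_j$ or $u_{j+m}$. Then pair $j$ is a defect exactly when $\xi_j$ lies between these two numbers, and its sign is that of $u_j+u_{j+m}$.

Conditioning on $\tilde q_j\cdot z$ gives, for a bounded interval $I$ and a continuous function $g$,
$$L\int g(\tilde Q)\mathbb 1\{\xi_j\in I\}\,d\tilde Q=|I|\int g\,d\sigma^j_z+o(1).$$
This is uniform over bounded equicontinuous families of $g$, intervals in a bounded set, and $z$ in compact sets avoiding zero. Two of the $\xi_j$ lie in a bounded set with probability $O(L^{-2})$, because for $m\ge3$ two coordinates of a uniform unit vector have a bounded joint density near zero. This proves (14).

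On $\mathcal D$, Lemma 8 and (12) give
$$\frac1L\sum_na^n\longrightarrow\int_0^1\frac{m\rho_m}{|z_t(s)|}\,ds\le m\rho_mC_0 .$$
This bound does not depend on $\delta$, $\beta$ or $R$. Also $\lambda^n\le2C_0a^n$. For fixed $\delta$, these quantities are bounded on $\mathcal D$, so their averages converge in expectation as well.

### C.4 Tightness and distance from the kinks

Use (13) and (14) with $\Psi=1$ and $f=1$, and let $\delta\to0$ after $L\to\infty$. For a constant $C_1=C_1(R_0)$, we obtain
$$\limsup_L\sum_n\mathbb P(G_n,\text{ layer $n$ has a defect at step }t)\le C_1,$$
$$\limsup_L\sum_n\mathbb P(G_n,\ \chi'_n=1)\le C_1/R.$$

Suppose that $S_1(R)$ holds and $S_{L+1}(R)$ fails. Let $n$ be the last index for which $S_n(R)$ holds. Then either $\chi'_n=1$, or more than $R/m$ layers $l\le n$ have defects at step $t$. Outside the event of Lemma 10, every critical layer $l\le n$ satisfies $G_l$. Markov's inequality, followed by $\beta\to0$, yields
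$$\limsup_L\mathbb P\big(S_1(R)\setminus S_{L+1}(R)\big)\le(m+1)C_1/R.$$
Together with $(I_t)$, this gives
$$\lim_{R\to\infty}\limsup_L\mathbb P\big(\mathcal D\setminus S_{L+1}(R)\big)=0.\tag{15}$$

By $(I_t)$, $\limsup_L\mathbb P(\mathcal D^c)\to0$ as $R_0\to\infty$. So (15) proves the second half of $(I_{t+1})$. It also shows that the number of points of $\Pi^L_t$ is tight. The mark space is compact, so $\Pi^L_t$ is tight.

### C.5 Identification of the limit

Pass to a subsequence along which $(\Pi^L_{<t},\Pi^L_t)\Rightarrow(\Pi_{<t},\Pi)$, and use a Skorokhod representation. Put
$$Z^n=e^{-\sum_{l\le n}F_l},\qquad Z(b)=\exp\Big(-\int_{s\le b}f\,d\Pi\Big),\qquad\lambda(s)=\int(1-e^{-f})\,d\nu_t(s;\cdot).$$
Let $H\in[0,1]$ be a continuous function of the defects of the steps $\tau<t$ that vanishes outside $\mathcal D$. We claim that
$$\mathbb E[H(1-Z(b))]=\mathbb E\Big[H\int_0^bZ(s)\lambda(s)\,ds\Big].\tag{16}$$
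For $b=1$, and for all other $b$ outside a countable set, the left side is the limit of the telescoping sum
$$\Sigma_L=\sum_{n\le bL}\mathbb E[HZ^{n-1}\chi_n].$$
We apply (13) with $\Psi=HZ^{n-1}$. Limits are taken in the order $L\to\infty$, $\delta\to0$, $\beta\to0$, $R\to\infty$. We write "error" for terms that vanish in this iterated limit.

Since $\sum_nZ^{n-1}\chi_n\le1$, Lemma 10 and (15) show that inserting $\mathbb 1_{G_n}$ into $\Sigma_L$ changes it only by an error. The second inequality of (13), with (14), gives
$$\Sigma_L\le\mathbb E\Big[\frac HL\sum_{n\le bL}Z^{n-1}\lambda^n\Big]+\text{error}.$$
The first inequality gives
$$\Sigma_L\ge\mathbb E\Big[\mathbb 1_{S_{L+1}(R)}\frac HL\sum_{n\le bL}Z^{n-1}\mathbb 1_{X_n(\beta)}\lambda^n\Big]-\text{error}.$$

We have $Z^{n-1}\rightsquigarrow Z(s)$ and $\mathbb 1_{X_n(\beta)}\rightsquigarrow I_\beta(s,Q)$, where $I_\beta$ indicates that $|q_j\cdot z_\tau(s)|\ge\beta$ for all $j$ and $\tau<t$. By Lemma 8 and (12), the two layer averages converge to $\int_0^bZ\lambda_{\delta,0}\,ds$ and $\int_0^bZ\lambda_{\delta,\beta}\,ds$, where
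$$\lambda_{\delta,\beta}(s)=\sum_{j,\omega}\int\sigma^j_{z_t(s)}(d\tilde Q)\big(1-e^{-f(s,\tilde Q,j,\omega)}\big)\int k(Q,\tilde Q)I_\beta(s,Q)\,\mathbb E_{Q'}(\omega c_t(s,q_j,Q'))_+\,dQ .$$
On $\mathcal D$, these functions are bounded by a constant that depends on $R_0$ but not on $\delta,\beta,R$. By (15), removing $\mathbb 1_{S_{L+1}(R)}$ therefore costs only an error.

By (G1) and (N), $\sigma^j_{z_t(s)}$-almost every $\tilde Q$ has no row orthogonal to any $z_\tau(s)$. Near such a frame, $c_t$ is continuous, and $I_\beta=1$ for small $\beta$. Hence
$$\lim_{\delta\to0}\lambda_{\delta,0}(s)=\lambda(s)\le\liminf_{\beta\to0}\liminf_{\delta\to0}\lambda_{\delta,\beta}(s).$$
Dominated convergence and Fatou's lemma prove (16). Right-continuity extends it to all $b$.

As $H$ and $R_0$ are arbitrary, $\zeta(b)=\mathbb E[Z(b)\mid\Pi_{<t}]$ satisfies $1-\zeta(b)=\int_0^b\zeta(s)\lambda(s)\,ds$ almost surely. Therefore
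$$\mathbb E\big[e^{-\int f\,d\Pi}\mid\Pi_{<t}\big]=\exp\Big(-\int_0^1\!\!\int(1-e^{-f})\,d\nu_t(s;\cdot)\,ds\Big).$$
This is the Laplace functional of the Poisson process (6). All subsequential limits agree, which proves $(I_{t+1})$ and Theorem 1. ∎

## D Proofs of Proposition 2 and Corollary 3

*Proof of Proposition 2.* Condition on $\mathcal F_t$, and write $z=z_t(s)$. The mean rate of the jumps in (7) is
$$\Omega(s):=\int\omega\,q_jq_j^T\,d\nu_t(s;\cdot)=-\sum_{\tau<t}\eta_{t\tau}\,\kappa(z,z_\tau)\,m\int\operatorname{sgn}(q_1\cdot z_\tau)(q_1\cdot p_\tau)\,q_1q_1^T\,d\sigma^1_z .$$
By (8), for a uniform unit vector $q$,
$$M(z,w)p=\frac m2\,\mathbb E\big[q\,(q\cdot p)\big(1+\operatorname{sgn}(q\cdot z)\operatorname{sgn}(q\cdot w)\big)\big].$$
Regarded as signed measures, the difference quotients of $\frac12\operatorname{sgn}(q\cdot z)$ in a direction $e$ are carried by thin wedges and converge to $(q\cdot e)\,d\sigma^1_z$. For linearly independent $z,w$, the remaining factor is bounded and, by (N), continuous $\sigma^1_z$-almost everywhere. So
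$$\partial_z[M(z,w)p]=m\int\operatorname{sgn}(q_1\cdot w)(q_1\cdot p)\,q_1q_1^T\,d\sigma^1_z .$$
Together with $\nabla_z\kappa=Mw$, this gives
$$\partial_zv_t(s,z)=B_t(s)+\Omega(s).\tag{17}$$

The jumps have norm at most $2$ and bounded intensity, so $Y_t$ has all conditional moments. By independence of Poisson increments, its mean $\bar Y$ solves $-\bar Y'=(B_t+\Omega)^T\bar Y$. By (G1), $v_t$ is smooth in $z$ near the trajectory. So (17) identifies this as the adjoint of the variational equation of (4), proving (i).

Lemma 5 and (17) give $\|B_t+\Omega\|\le C\Lambda_t(s)$. For $q$ uniform on the unit sphere of $z^\perp$ and any vector $a$,
$$\int(q_j\cdot a)^2\,d\nu_t(s;\cdot)\le m\rho_m\sum_{\tau<t}\eta_{t\tau}|z_\tau|\,\mathbb E\big[(q\cdot a)^2|q\cdot p_\tau|\big]\le C\Lambda_t(s)|a|^2 .$$
The constant is absolute, since $\rho_m=O(\sqrt m)$ and the third absolute moments of coordinates of $q$ are $O(m^{-3/2})$. Consequently,
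$$-\partial_s\mathbb E|Y_te|^2=2\,\mathbb E\big[Y_te\cdot(B_t+\Omega)^TY_te\big]+\mathbb E\int(q_j\cdot Y_te)^2\,d\nu_t\le C\Lambda_t(s)\,\mathbb E|Y_te|^2.$$
Grönwall's inequality bounds both $\mathbb E|Y_te|^2-1$ and $|\bar Ye-e|$ by $\exp(C\bar\Lambda_t)-1$. Expanding $|Y_te-e|^2$ gives (ii). ∎

*Proof of Corollary 3.* At step zero, $z_0(s)=x_0$ and $p_0(s)=g$. For $q$ uniform on the unit sphere of $z^\perp$,
$$\mathbb E|q\cdot g|=\frac{|g-(g\cdot\hat z)\hat z|}{\pi\rho_m}.$$
Summing (6) over $j$ and $\omega$ gives the stated mean.

Under linear independence, the projections of $x_0$ and $g$ onto $z_1(s)^\perp$ are independent for small $s$, and $\kappa(x_0,z_1(s))>0$. Thus (5) takes both signs on sets of positive measure. A defect of sign $-1$ contributes the singular factor $I-q_jq_j^T$ to $J_1$. ∎

## E Proof of Theorem 4

Write $f_t(x)=\alpha P(\Phi_t(1,x)-x)$ for the limiting predictor.

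### E.1 Part (i)

Since $f^L_0=0$, the minimum of the excess risks is at most one. By Theorem 1, its expectation converges to $\mathbb E\min_{t<T}\mathcal E(f_t)$.

We compare with kernel SGD:
$$\hat f_0=0,\qquad\hat f_{t+1}=\hat f_t-\eta PK(\cdot,x_t)P^T(\hat f_t(x_t)-y_t).$$
These functions are bounded by a constant depending only on $T$. We claim that, as $\alpha\to\infty$, the quantities
$$\sup_{s,x}|\Phi_t(s,x)-x|,\qquad\sup_x|f_t(x)-\hat f_t(x)|,\qquad\int_0^1\big|\alpha p_t(s)-P^T(\hat f_t(x_t)-y_t)\big|\,ds$$
tend to zero in probability, uniformly in $m$, $P$, $\eta\le1/2$ and the data distribution.

If this holds before step $t$, then $\bar\Lambda_t\to0$ in probability. The first claim follows from Lemma 5 and Grönwall's inequality. The second follows from
$$f_t(x)=-\eta\sum_{\tau<t}\int_0^1PK(\Phi_t(s,x),z_\tau(s))\,\alpha p_\tau(s)\,ds$$
and the Lipschitz bound on the symmetric kernel $K$. The third follows from $\alpha p_t(s)=Y_t(s)P^T(f_t(x_t)-y_t)$ and Proposition 2(ii). The constants in Lemma 5 and Proposition 2 are absolute. So replacing $f_t$ by $\hat f_t$ costs a term $r_T(\alpha)$ as stated.

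The rest is the standard online argument [5]. Let $\mathcal R(f)=\mathbb E|f(x)-y|^2$ and $\bar{\mathcal R}=T^{-1}\sum_{t<T}\mathbb E\mathcal R(\hat f_t)$. Since $PK(x,x)P^T=I$, every $g\in\mathcal H$ satisfies
$$\|\hat f_{t+1}-g\|_{\mathcal H}^2\le\|\hat f_t-g\|_{\mathcal H}^2-\eta(1-\eta)|\hat f_t(x_t)-y_t|^2+\eta|g(x_t)-y_t|^2 .$$
Summing and taking expectations gives $(1-\eta)\bar{\mathcal R}\le\mathcal R(g)+\|g\|^2_{\mathcal H}/(\eta T)$. The choice $g=0$ shows that $\bar{\mathcal R}\le2$. Subtracting the Bayes risk proves (i). ∎

### E.2 Part (ii)

In the limit process, let $t_*$ be the first step at which $\mathcal E(f_t)<\varepsilon$ or $\operatorname{ess\,sup}\|U_t\|>R$. Under a Skorokhod representation, if the event in (ii) occurs for infinitely many $L$, then $t_*>T$. This follows from Lemma 8 and from (12) applied to $(\|U^l_t\|-R)_+$. It therefore suffices to show that $\mathbb P(t_*>T)\to0$ as $\eta\to0$.

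Let $\mathbb E_t$ denote expectation given everything before sample $t$ is drawn. Constants may depend on $\alpha,R,\varepsilon,m,P$ and the data distribution, but not on $\eta$, $t$ or $\Theta$.

*Bounds before $t_*$.* The function $U_t(s,Q,Q')$ is continuous in the frames wherever no $Qz_\tau(s)$ has a zero coordinate. For almost every $s$, it is therefore bounded by $R$ on this whole set. By (N) and (9), $\|B_t(s)\|$ and the mass of $\nu_t(s;\cdot)$ are at most $C$. Identity (17) holds with any $z$ off the lines $\mathbb Rz_\tau(s)$ in place of $z_t(s)$, so $v_t(s,\cdot)$ is $C$-Lipschitz.

Thus the flows are uniformly bi-Lipschitz. With $|\Pi_t|$ the number of points of $\Pi_t$,
$$b_t:=\sup_s|z_t(s)||p_t(s)|\le C\,2^{|\Pi_t|},\qquad\mathbb E_tb_t^4\le C.$$

For a test input $x$, write $z(s,x)=\Phi_t(s,x)$ and $r(x)=(f_t(x)-f^*(x))/\alpha$. Let $\bar p(s,x)$ solve the adjoint equation of (4) with terminal value $P^Tr(x)$. By Lemma 6, it is defined for almost every $x$. Put
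$$V_t=\int_0^1\mathbb E_x\big[\bar p(s,x)^TK(z(s,x),z_t(s))\big]\,p_t(s)\,ds .$$
Then $|V_t|\le Cb_t$, and Proposition 2(i) gives
$$\mathbb E_tV_t=\int_0^1\mathbb E_{x,x'}\big[\bar p(s,x)^TK(z(s,x),z(s,x'))\,\bar p(s,x')\big]\,ds.\tag{18}$$

*The mean gradient is bounded below.* We show that $\mathbb E_tV_t\ge c>0$ for $t<t_*$. The integrand in (18) is nonnegative. Choose $s_0<1$ such that $|\bar p(s,x)-P^Tr(x)|\le|r(x)|/2$ for $s\ge s_0$.

Suppose that the integrand has no uniform positive lower bound on $[s_0,1]$. Take a sequence of triples $(z,r,\bar p)$, as functions of $x$, along which it tends to zero. The maps $z$ and $r+f^*/\alpha$ are uniformly bounded and Lipschitz. Along a subsequence, $z$ and $r$ converge uniformly and $\bar p$ converges weakly in $L^2$. The limits satisfy
$$\|r\|_{L^2}^2\ge\varepsilon/\alpha^2,\qquad\|\bar p-P^Tr\|_{L^2}\le\|r\|_{L^2}/2,$$
so $\bar p\neq0$.

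The kernels converge uniformly and define compact operators, so the limiting quadratic form vanishes at $\bar p$. The limiting map $z$ is bi-Lipschitz and positively homogeneous, so $x\mapsto\hat z(x)$ is injective on the sphere. Weight the input distribution by $|z|\bar p$ and push it forward under this map. The result is a nonzero measure on which the form in Lemma 5 vanishes, a contradiction.

*One step of descent.* Let $\mathcal L_t=\mathcal R(f_t)/(2\alpha^2)$, and fix a constant $C'$. Suppose that $t<t_*$, $\eta\sum_{\tau<t}b_\tau\le C'$ and $b_t\le\eta^{-1/2}$. We claim that, uniformly as $\eta\to0$,
$$\mathcal L_{t+1}=\mathcal L_t-\eta V_t+o(1)\,\eta b_t.\tag{19}$$

Put $\delta=\eta b_t\le\sqrt\eta$. The field $v_{t+1}-v_t$ is $C\delta$-Lipschitz and vanishes at zero. So $\Delta=\Phi_{t+1}(s,x)-\Phi_t(s,x)$ is $O(\delta)$, and
$$\partial_s\Delta=\partial_zv_t\,\Delta-\eta K(z(s,x),z_t(s))p_t(s)+O(\delta^2)+\sum_{\tau<t}e_\tau .$$
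Here $e_\tau$ is the first-order Taylor remainder of $-\eta K(\cdot,z_\tau(s))p_\tau(s)$.

By Lemma 5, $|e_\tau|\le C\eta b_\tau\delta$. If $z(s,x)$ has angle at least $\gamma$ to the line $\mathbb Rz_\tau(s)$, then $|e_\tau|\le C_\gamma\eta b_\tau\delta^2$ for small $\delta$. The remaining inputs lie in two caps of radius $O(\gamma)$, because the flow is bi-Lipschitz and homogeneous. Their probability tends to zero uniformly with $\gamma$. Hence $\mathbb E_x\int\sum_\tau|e_\tau|\,ds=o(\delta)$. Pairing the equation for $\Delta$ with $\bar p$ and integrating proves (19).

*Conclusion.* Fix $\Theta>(\mathcal L_0+1)/c$. Summed over $t<\min(T,t_*)$, the martingale differences $\eta(b_t-\mathbb E_tb_t)$ and $\eta(V_t-\mathbb E_tV_t)$ have total variance $O(\Theta\eta)$. By the fourth moment bound, the probability that one of these $b_t$ exceeds $\eta^{-1/2}$ is also $O(\Theta\eta)$.

Outside an event of probability tending to zero, we therefore have $\eta\sum_tb_t\le C\Theta+1$, and (19) applies at each of these steps. If also $t_*>T$, summing (19) gives, for small $\eta$,
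$$0\le\mathcal L_T\le\mathcal L_0-c\Theta+1<0 .$$
This is impossible, so $\mathbb P(t_*>T)\to0$. ∎
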